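# Hybrid Lyapunov and Barrier Function-Based Control with Near-Shortest Trajectories and an Order-Optimal Number of Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matias and Silvestre showed that switching among Control Lyapunov Functions (CLFs) and affine Control Barrier Functions (CBFs) safely stabilizes a fully actuated system around one convex polytope. Their trajectories can be arbitrarily longer than necessary, and their bound on the number of jumps grows with the number of facets. We consider $M$ known, pairwise disjoint, compact convex obstacles in $\mathbb R^n$, $n\ge2$. For every $\varepsilon\in(0,1]$, we prove that a hybrid strategy of the same type, initialized from the initial state, achieves safety and exponential convergence from the whole safe set. Its trajectories are at most $1+\varepsilon$ times as long as the shortest safe path, and it makes at most $cM/\sqrt\varepsilon$ jumps. The constant $c$ is independent of the dimension and of the shapes, sizes, and spacing of the obstacles. In the worst case, every strategy that keeps the state in a convex safe set between jumps needs $M/(16\sqrt\varepsilon)$ jumps. The length and jump bounds extend to smooth, fully actuated strict-feedback systems, for distinct strictly safe endpoints and with gains reset at each jump.

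## I. Introduction

A controller that avoids obstacles and eventually reaches its goal may still perform poorly. It may take a long detour, or it may switch modes many times on the way. These costs compete, since following a curved shortest path with simple modes requires frequent switching. This paper determines the trade-off, up to an absolute constant, for hybrid controllers built from quadratic CLFs and affine CBFs.

### A. Literature Review

Quadratic programs that combine CLFs and CBFs [2] can create stable undesired equilibria [3]. Hybrid feedback removes these deadlocks. Marley, Skjetne, and Teel [4] switch among the facet half-spaces of a suitable polytope. Matias and Silvestre [1, Theorem 3] also switch the setpoint, and obtain safe global asymptotic stabilization around any single bounded convex polytope. Related designs compose local controllers in sequence [5] or along sampled waypoints [6].

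Other hybrid laws give global stability among ellipsoids [7], among disjoint convex obstacles in $\mathbb R^n$ [8], and among planar nonconvex obstacles [9]. A recent design treats multiple disks and unicycles [10]. These theorems do not compare the trajectory with a shortest path. Cheniouni, Berkane, and Tayebi [11] obtain shortest trajectories for one spherical obstacle. Convex optimization gives short paths through a prescribed family of convex safe regions [12], which leaves open how many regions are needed.

The closest answers come from geometry. In the plane, outer approximations with $O(\varepsilon^{-1/2})$ edges per convex obstacle are a standard tool for approximating shortest paths [13], [14], so the order $M/\sqrt\varepsilon$ is familiar when $n=2$. Outer approximation is also used in $\mathbb R^3$ [13], [15], but in $\mathbb R^n$ it takes on the order of $\varepsilon^{-(n-1)/2}$ facets per body [16]. Shortest paths on convex surfaces in $\mathbb R^3$ have bounded total curvature. This was proved with a shape-dependent bound in [17] and with a universal bound by Lebedeva and Petrunin [18]. We know of no earlier dimension-independent bound on the number of segments in a near-shortest path.

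### B. Paper Overview

The main result, Theorem 1, gives safe stabilization with length factor $1+\varepsilon$ and $O(M/\sqrt\varepsilon)$ jumps in every dimension. It rests on two new ingredients. Lemma 2 bounds a weighted total curvature of shortest paths by an absolute constant. Lemma 4 reroutes a path so that each obstacle interferes with at most three of its curved portions.

The architecture of setpoints and half-spaces is taken from [1]. Paths over wedges of supporting hyperplanes go back to Hershberger and Suri [19]. Testing the curvature of a geodesic against a fixed direction or a position vector is classical; see [17], [18].

Section II states the problem. Section III gives the controller and the main theorem, and Section IV treats higher-order systems. Section V proves the matching lower bound, and Section VI concludes.

### C. Notation

The norm $\|\cdot\|$ is Euclidean, and $[x,y]$ is a line segment. The segments of a polygonal path are its *links*. A *convex body* is a compact convex set with nonempty interior, and all polytopes are convex bodies. A *normal* of a body $\mathcal P$ at $y\in\partial\mathcal P$ is a unit vector $\nu$ with $\nu^\top(x-y)\le0$ for all $x\in\mathcal P$. Its *outer half-space* $\{x:\nu^\top(x-y)\ge0\}$ misses $\operatorname{int}\mathcal P$. For a matrix of full row rank, $G^\dagger=G^\top(GG^\top)^{-1}$. We fix $A=2^{17}$ and $c=2^{20}$, and make no attempt to optimize them.

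## II. Preliminaries and Problem Statement

Consider the system

$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1}$$

where $f$ and $G$ are locally Lipschitz and $G(x)$ has full row rank everywhere.

### A. Safe Set and Geodesic Distance

Let $\mathcal P_1,\dots,\mathcal P_M$, with $M\ge1$, be pairwise disjoint convex bodies. The safe set is

$$\mathcal C=\mathbb R^n\setminus\bigcup_{j=1}^M\operatorname{int}\mathcal P_j ,$$

and the goal is a point $\bar x\in\mathcal C$. Let $d(x,y)$ be the least length of a path in $\mathcal C$ from $x$ to $y$. It is finite, because $[x,y]$ can be diverted along the boundaries of planar sections of the obstacles. It is attained by the Arzelà–Ascoli theorem. Moreover,

$$\|x-\bar x\|\le d(x,\bar x)=O(\|x-\bar x\|)\quad\text{as }x\to\bar x\text{ in }\mathcal C. \tag{2}$$

This is clear if $\bar x\in\operatorname{int}\mathcal C$. Otherwise $\bar x\in\partial\mathcal P_j$ for some $j$, and $\mathcal P_j$ contains a ball with center $o$ and radius $r$. Dilate $x$ and $\bar x$ about $o$ by the factor $1+\rho$, where $\rho=2\|x-\bar x\|/r\le1$, and call the images $x'$ and $\bar x'$. Then $\operatorname{dist}(\bar x',\mathcal P_j)\ge\rho r\ge\|x'-\bar x'\|$. The polygonal path $x,x',\bar x',\bar x$ therefore avoids $\operatorname{int}\mathcal P_j$. It has length $O(\rho)$, so it misses the other obstacles when $\rho$ is small.

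### B. Illustrative Example

Take the triangle with vertices $(-1,0)$, $(\delta,0)$, $(\delta,\delta)$, where $0<\delta<1$. Let $\bar x=(0,0)$, and let $x_0$ be the point of the hypotenuse above $\bar x$. Going around the short side gives $d(x_0,\bar x)<4\delta$.

The strategy of [1] starts in the half-space of the hypotenuse. It projects its reference direction $(0,-1)$ onto the hypotenuse, places its setpoint beyond $(-1,0)$, and selects the bottom half-space next. The jump occurs in the intersection of these two half-spaces, where the first coordinate is at most $-1$. The trajectory therefore has length at least $2$. Its ratio to the shortest length exceeds $1/(2\delta)$ for every choice of synergy gap and hysteresis width.

### C. Problem Statement

*Problem 1:* Given $\varepsilon\in(0,1]$, find a hybrid CLF-CBF strategy for (1) that keeps $\mathcal C$ forward invariant and makes $\bar x$ asymptotically stable, with all of $\mathcal C$ in its region of attraction. The trajectory from $x_0$ must have length at most $(1+\varepsilon)d(x_0,\bar x)$, with as few jumps as possible.

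*Problem 2:* Obtain safety, convergence, and the same length and jump bounds for the top-level state of a strict-feedback system.

As in [1], the controller's auxiliary state is initialized as a function of the initial state, and stability refers to the resulting trajectories $x(t)$.

## III. Hybrid Control Solution

Each mode consists of a setpoint and one safe half-space per obstacle. The auxiliary state stores a list of modes and the index of the active one.

### A. Switching Logic

**Definition 1 (Plan).** A *plan* from $x_0$ with $K$ jumps consists of setpoints $\hat x_0,\dots,\hat x_K=\bar x$, a margin $\sigma>0$, and affine functions $h_{q,j}$ with unit gradients, for $0\le q\le K$ and $1\le j\le M$. With $\hat x_{-1}=x_0$, we require:

1. $h_{q,j}\le0$ on $\mathcal P_j$;
2. $[\hat x_{q-1},\hat x_q]\subset\mathcal S_q:=\{x:h_{q,j}(x)\ge0\text{ for all }j\}$;
3. $h_{q+1,j}(\hat x_q)\ge2\sigma$ for all $j$ and $0\le q<K$.

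Set $R_q=\sum_{i>q}\|\hat x_i-\hat x_{i-1}\|$. The *length* of the plan is $R_{-1}$.

Each $\mathcal S_q$ is a convex subset of $\mathcal C$. The controller starts at $q=0$ and jumps according to

$$q^+=q+1\qquad\text{if } q<K\text{ and }\|x-\hat x_q\|\le\sigma . \tag{3}$$

Otherwise it flows with $q$ constant. By condition 3, every newly activated CBF is at least $\sigma$ just after a jump.

### B. Subproblem Controller Design

In mode $q$ we apply the locally Lipschitz feedback

$$u=-G(x)^\dagger\big(f(x)+\gamma_q(x)(x-\hat x_q)\big),\qquad \gamma_q(x)=\gamma\Big(1+\frac{R_q}{\max\{\|x-\hat x_q\|,\sigma\}}\Big), \tag{4}$$

where $\gamma>0$ is the desired rate. Then $\dot x=-\gamma_q(x)(x-\hat x_q)$. With $V_q=\frac12\|x-\hat x_q\|^2$, we have on $\mathcal S_q$

$$\dot V_q\le-2\gamma V_q,\qquad \dot h_{q,j}\ge-\gamma(1+R_q/\sigma)\,h_{q,j}.$$

Thus the CLF condition and all $M$ CBF conditions hold together, without relaxation.

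### C. Construction of the Plan

We begin with a single polytope $\mathcal P$. An *arc* is a path on $\partial\mathcal P$ that is shortest among all paths in $\mathbb R^n\setminus\operatorname{int}\mathcal P$ with the same endpoints. Any two boundary points are joined by an arc, because nearest-point projection onto $\mathcal P$ does not increase length. Subpaths of arcs are arcs. An arc is straight between any two of its points on a common facet, so it consists of finitely many segments, each in a facet.

Parametrize an arc by length as $\psi:[0,L]\to\partial\mathcal P$, and let $T=\psi'$. At each corner $t_i\in(0,L)$, write

$$T(t_i^-)-T(t_i^+)=\kappa_i\nu_i,\qquad\kappa_i>0,\quad\|\nu_i\|=1.$$

The *turning* of the arc is $\tau=\sum_i\kappa_i$.

Each $\nu_i$ is a normal at $\psi(t_i)$. To see this, fix a nearby point of the arc on each side of the corner, and displace the corner by $-\rho v$, where $v\in\mathcal P-\psi(t_i)$ and $\rho\ge0$. The two modified segments remain in the outer half-spaces of their facets. The derivative of the length at $\rho=0$ is $-\kappa_i\nu_i^\top v$, and minimality makes it nonnegative.

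Call an arc *tame* if its endpoints admit normals $\nu,\nu'$ with $\nu^\top\nu'\ge-1/2$.

**Lemma 1.** *Every arc splits into at most two tame arcs. If it has length $L$ and turning $\tau$, its endpoints are joined outside $\operatorname{int}\mathcal P$ by a path with at most four links and length at most $L(1+2\min\{\tau,1\}^2)$.*

*Proof.* Assume $L>0$. Along each segment of the arc, use the normal of its facet. At each junction, interpolate between the two normals by normalized convex combinations. They are not opposite, since $\mathcal P$ has interior. This gives a continuous family of points and normals, starting with a normal $\nu^0$ and ending with a normal $\nu^1$.

Every normal $\nu$ of the family satisfies

$$|\nu^\top T|\le\min\{\tau,1\}\quad\text{along the whole arc}. \tag{5}$$

Indeed, any two tangents differ by at most $\tau$ in norm. Also, either $\nu$ is orthogonal to some tangent, or it is a normal at a junction $t$, where $\nu^\top T(t^-)\ge0\ge\nu^\top T(t^+)$.

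If $(\nu^0)^\top\nu^1\ge-1/2$, the arc is tame. Otherwise $\|\nu^0+\nu^1\|<1$. By continuity, some normal $\nu$ of the family is orthogonal to $\nu^0-\nu^1$, and then

$$\nu^\top\nu^0=\nu^\top\nu^1=\tfrac12\nu^\top(\nu^0+\nu^1)\ge-\tfrac12 .$$

Splitting at the corresponding point gives two tame arcs.

Consider one tame piece, with length $l$, endpoints $y,y'$, and the normals $\nu,\nu'$ just selected. Put

$$a=\nu^\top(y-y'),\qquad b=\nu'^\top(y'-y),\qquad\chi=\nu^\top\nu'.$$

By (5), $0\le a,b\le l\min\{\tau,1\}$. If $\chi=1$, then $a=b=0$, and $[y,y']$ lies in a supporting hyperplane.

Otherwise the two supporting hyperplanes meet in an $(n-2)$-flat. The distances of $y$ and $y'$ from it are $p=b/\sqrt{1-\chi^2}$ and $p'=a/\sqrt{1-\chi^2}$. If $\zeta$ is the distance between their projections onto the flat, then

$$\|y-y'\|^2=p^2+p'^2+2\chi pp'+\zeta^2 .$$

The shortest two-link path through the flat lies in the two hyperplanes. Its squared length is

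$$(p+p')^2+\zeta^2=\|y-y'\|^2+\frac{2ab}{1+\chi}\le l^2\big(1+4\min\{\tau,1\}^2\big).$$

Take square roots and add over the pieces. ∎

The next estimate is the reason the dimension does not appear in our bounds.

**Lemma 2 (Weighted Turning).** *A tame arc of length $L$ satisfies*

$$\sum_i\kappa_i\min\{t_i,L-t_i\}\le14L .$$

*Proof.* Let the endpoints be $y,y'$, with normals $\nu,\nu'$ as in the definition of tameness. We may assume there is a corner, so $D=L-\|y-y'\|>0$. Put $w(t)=\min\{t,L-t\}$, $w_i=w(t_i)$, and

$$a_i=\nu_i^\top(\psi(t_i)-y)\ge0,\qquad b_i=\nu_i^\top(\psi(t_i)-y')\ge0 .$$

The unit bisector $e$ of $\nu$ and $\nu'$ makes an angle of at most $\pi/3$ with each of them. Let $\phi_i$ be the angle between $\nu_i$ and $e$.

For a Lipschitz map $v:[0,L]\to\mathbb R^n$ vanishing at both ends, summation by parts gives

$$\sum_i\kappa_i\nu_i^\top v(t_i)=\int_0^LT^\top v'\,dt .$$

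Apply this with $v(t)=(L-t)(\psi(t)-y)+t(\psi(t)-y')$, and then with $v(t)=-w(t)e$. We obtain

$$\sum_i\kappa_iw_i(a_i+b_i)\le L^2-\|y-y'\|^2\le2LD,\qquad-\sum_i\kappa_iw_i\cos\phi_i\le L. \tag{6}$$

Next we use minimality to bound $a_i+b_i$ from below. Define

$$g(\phi)=\begin{cases}1,&0\le\phi\le\pi/6,\\ \sin(\phi+\pi/3),&\pi/6\le\phi\le2\pi/3,\\ 0,&2\pi/3\le\phi\le\pi.\end{cases}$$

We claim that

$$g(\phi_i)D\le2(a_i+b_i). \tag{7}$$

Only the case $\phi_i<2\pi/3$ needs proof. The angle between $\nu_i$ and $\nu$ is then at most $\phi_i+\pi/3<\pi$. If this angle is at most $\pi/2$, let $\omega=\nu_i$. Otherwise let $\omega$ be the normalized projection of $\nu_i$ onto $\nu^\perp$. In both cases, $\omega^\top\nu\ge0$ and $\omega^\top\nu_i\ge g(\phi_i)$.

The segment from $y$ to $y+a_i\omega/g(\phi_i)$ therefore stays in the outer half-space of $\nu$ and ends in that of $\nu_i$. In the same way, $y'$ reaches the outer half-space of $\nu_i$ by a segment of length $b_i/g(\phi_i)$. Joining the two new endpoints gives a path outside $\operatorname{int}\mathcal P$ of length at most $\|y-y'\|+2(a_i+b_i)/g(\phi_i)$. Its length is at least $L$, which proves (7).

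Finally, $3g(\phi)-2\cos\phi\ge1$ on $[0,\pi]$. This is immediate on the two outer intervals. On the middle interval, whose length is $\pi/2$, the expression is a sinusoid with endpoint values $3-\sqrt3$ and $1$. It is therefore positive, hence concave, and so at least $1$.

Combining this inequality with (7) and (6) gives

$$\sum_i\kappa_iw_i\le\frac6D\sum_i\kappa_iw_i(a_i+b_i)-2\sum_i\kappa_iw_i\cos\phi_i\le14L.\qquad∎$$

**Lemma 3 (One Obstacle).** *For every $\delta>0$, the endpoints of an arc of length $L$ are joined outside $\operatorname{int}\mathcal P$ by a path of length at most $(1+\delta)L$ with at most $\max\{4,A/\sqrt\delta\}$ links.*

*Proof.* Lemma 1 covers $\delta\ge2$. By induction, it suffices to prove the statement for $\delta<2$, assuming it for all arcs with tolerance $64\delta$.

Split the arc into at most two tame arcs. From a tame arc of length $l$, cut off a piece of length $l/256$ at each end. Approximate these two pieces with tolerance $64\delta$. Together they add at most $\delta l/2$ to the length, and each uses at most $A/(8\sqrt\delta)$ links.

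By Lemma 2, the middle piece has turning at most $14\cdot256=3584$. Traverse it, and cut at a corner whenever that corner brings the turning accumulated since the previous cut above $\sqrt\delta/2$. This gives at most $7168/\sqrt\delta+1\le2^{13}/\sqrt\delta$ arcs, each with turning at most $\sqrt\delta/2$. Lemma 1 replaces them by at most $2^{15}/\sqrt\delta$ links and adds at most $\delta l/2$ to the length.

The total added length is at most $\delta L$. The number of links is at most

$$4\cdot\frac{A}{8\sqrt\delta}+2\cdot\frac{2^{15}}{\sqrt\delta}=\frac A{\sqrt\delta}.\qquad∎$$

With several obstacles, the replacement of an arc may enter another obstacle. Repairing every pair separately could cost on the order of $M^2$ links. The next proof avoids this cost.

**Lemma 4 (Several Obstacles).** *For $x,x'\in\mathcal C$ and $\varepsilon\in(0,1]$, there is a polygonal path in $\mathcal C$ from $x$ to $x'$ with length at most $(1+\varepsilon)d(x,x')$ and at most $3AM/\sqrt\varepsilon$ links.*

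*Proof.* Assume $d=d(x,x')>0$, and put $s=\varepsilon d/(3M)$. Until Step 4, suppose the obstacles are polytopes.

*Step 1: Rerouting.* A *route* is a path in $\mathcal C$ from $x$ to $x'$ that alternates between segments and arcs on the obstacles, beginning and ending with a segment. Any of these pieces may be a point.

There is a route of length $d$ with at most $M$ arcs. Take a shortest path in $\mathcal C$. Replace the part between its first contact with an obstacle and its last contact with that obstacle by an arc, and continue from there. The arcs lie in $\mathcal C$ because the obstacles are disjoint. The remaining parts are straight by minimality.

Consider an arc of length $L$ from $y$ to $y'$ on an obstacle $\mathcal P$. Call another obstacle $\mathcal P_j$ a *neighbor* of this arc if there is a detour in $\mathcal C$ from $y$ to $y'$, of length at most $L+s$, of the following form: an arc on $\mathcal P$, a segment to a point $z\in\partial\mathcal P_j$, a segment back to $\partial\mathcal P$, and an arc on $\mathcal P$.

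Suppose arcs number $i$ and $i'\ge i+3$ of a route have a common neighbor $\mathcal P_j$. Insert both detours, which adds at most $2s$ to the length. Then replace everything between their two points on $\partial\mathcal P_j$ by an arc on $\mathcal P_j$, which adds no length. The result is a route in which at least four arcs have been replaced by three.

This operation can be performed at most $M$ times. We end with a route of length at most $d+2Ms$, with at most $M$ arcs, in which each obstacle is a neighbor of at most three arcs.

*Step 2: Replacing an arc.* Take an arc of this route from $y$ to $y'$ on $\mathcal P$, with length $L>0$ and with $b$ neighbors. Lemma 3 gives a path outside $\operatorname{int}\mathcal P$ of length at most $L+s$ with at most $4+A\sqrt{L/s}$ links.

For each neighbor, choose a hyperplane that strictly separates it from $\mathcal P$. If the current path meets this hyperplane, replace the part between the first and last meetings by a segment. This adds at most one link and no length. The new path still avoids $\operatorname{int}\mathcal P$, and it lies in the closed half-space containing $\mathcal P$. By convexity, it remains in the half-spaces treated earlier. The final path thus lies in the intersection $\mathcal Z$ of these $b$ half-spaces, which contains $\mathcal P$ and misses every neighbor.

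We claim that the final path meets no obstacle other than $\mathcal P$. Let $d_{\mathcal P}$ be geodesic distance in $\mathbb R^n\setminus\operatorname{int}\mathcal P$, and set $F(z)=d_{\mathcal P}(y,z)+d_{\mathcal P}(z,y')$. Every point of the path has $F\le L+s$. It therefore suffices to show that

$$\mathcal Y=\Big\{z\in\mathcal Z\cap\bigcup_{\mathcal P_j\ne\mathcal P}\mathcal P_j:\ F(z)\le L+s\Big\}$$

is empty. This set is compact, since $F$ is continuous off $\mathcal P$. If it is nonempty, choose $z\in\mathcal Y$ nearest to $\mathcal P$, say $z\in\mathcal P_j$.

The distance $d_{\mathcal P}(y,z)$ is realized by an arc from $y$ to some $p\in\partial\mathcal P$, followed by $[p,z]$. Let $z'\in[p,z]$ with $z'\ne z$. Then $z'$ lies in $\mathcal Z$ and is strictly nearer to $\mathcal P$ than $z$ is. Moreover,

$$F(z')\le\big(d_{\mathcal P}(y,z)-\|z-z'\|\big)+\big(\|z-z'\|+d_{\mathcal P}(z,y')\big)=F(z).$$

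By the choice of $z$, the point $z'$ lies in no obstacle other than $\mathcal P$. Hence $z\in\partial\mathcal P_j$ and $[p,z]\subset\mathcal C$. The same argument applies to $y'$. Together the two paths form a detour of length $F(z)\le L+s$, so $\mathcal P_j$ is a neighbor. This contradicts $z\in\mathcal Z$ and proves the claim.

*Step 3: Counting.* Apply Step 2 to every arc. The resulting path lies in $\mathcal C$ and has length at most $d+3Ms=(1+\varepsilon)d$. The arc lengths $L_i$ sum to at most $2d$, and the numbers of neighbors sum to at most $3M$. By the Cauchy–Schwarz inequality, the number of links is at most

$$(M+1)+4M+3M+A\sum_i\sqrt{L_i/s}\le9M+A\sqrt{2Md/s}=9M+\frac{\sqrt6\,AM}{\sqrt\varepsilon}\le\frac{3AM}{\sqrt\varepsilon}.$$

*Step 4: General bodies.* Approximate each $\mathcal P_j$ from inside by an increasing sequence of polytopes whose interiors exhaust $\operatorname{int}\mathcal P_j$. The geodesic distance among these polytopes is at most $d$. The paths from Step 3 therefore satisfy the stated bounds, and their vertices converge along a subsequence. The limit path satisfies the same bounds. It avoids the interior of every approximating polytope, so it lies in $\mathcal C$. ∎

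It remains to create room for the switching margin.

**Lemma 5 (Existence of Plans).** *For $x_0\in\mathcal C$ and $\varepsilon\in(0,1]$, there is a plan with length at most $(1+\varepsilon)d(x_0,\bar x)$ and $K\le5AM/\sqrt\varepsilon$. If $x_0,\bar x\in\operatorname{int}\mathcal C$, one can also require $h_{q,j}\ge2\sigma$ on $[\hat x_{q-1},\hat x_q]$ for all $q,j$.*

*Proof.* If $x_0=\bar x$, take $K=0$ and separate this point from each obstacle. Suppose $x_0\ne\bar x$, and choose $o_j\in\operatorname{int}\mathcal P_j$. Using cutoff functions, take a smooth, compactly supported field $X$ with $X(x)=x-o_j$ on $\mathcal P_j$, vanishing at whichever of $x_0,\bar x$ lie in $\operatorname{int}\mathcal C$.

For small $\rho>0$, the map

$$\Phi(x)=x+\rho X(x) \tag{8}$$

is a homeomorphism of $\mathbb R^n$ with Lipschitz constant $1+O(\rho)$. The sets $\Phi(\mathcal P_j)$ are disjoint dilates of the obstacles, and $\mathcal P_j\subset\operatorname{int}\Phi(\mathcal P_j)$. Among these dilates, the distance from $\Phi(x_0)$ to $\Phi(\bar x)$ is at most $(1+O(\rho))d(x_0,\bar x)$.

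Apply Lemma 4 to the dilates with tolerance $\varepsilon/2$. Add the links $[x_0,\Phi(x_0)]$ and $[\Phi(\bar x),\bar x]$ when they are not points. For small $\rho$, the total length is at most $(1+\varepsilon)d(x_0,\bar x)$. There are at most $3\sqrt2AM/\sqrt\varepsilon+2\le5AM/\sqrt\varepsilon$ links. Their successive endpoints are the setpoints.

If link $q$ is disjoint from $\mathcal P_j$, choose $h_{q,j}$ by strict separation. The only other case is an added link at an endpoint $x\in\partial\mathcal P_j$. This link lies in $\Phi(\mathcal P_j)$, so it meets no other obstacle. For it, take $h_{q,j}(y)=\nu^\top(y-x)$, with $\nu$ a normal at $x$. Then $h_{q,j}(x)=0$ and $h_{q,j}(\Phi(x))=\rho\,\nu^\top(x-o_j)>0$. All the requirements now hold for sufficiently small $\sigma$. ∎

We can now state the main result.

**Theorem 1.** *Consider system (1), pairwise disjoint convex bodies $\mathcal P_1,\dots,\mathcal P_M$, and a goal $\bar x\in\mathcal C$. Let $\varepsilon\in(0,1]$ and $\gamma>0$. Initialize the strategy (3)–(4) with a plan from Lemma 5. For every $x_0\in\mathcal C$, the solution exists for all $t\ge0$, remains in $\mathcal C$, makes at most $cM/\sqrt\varepsilon$ jumps, and satisfies*

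$$\int_0^\infty\|\dot x\|\,dt\le(1+\varepsilon)\,d(x_0,\bar x),\qquad d(x(t),\bar x)\le(1+\varepsilon)e^{-\gamma t}\,d(x_0,\bar x). \tag{9}$$

*In particular, $\mathcal C$ is forward invariant, and $\bar x$ is asymptotically stable with all of $\mathcal C$ in its region of attraction.*

*Proof.* Initially $x\in\mathcal S_0$. In mode $q$, the state moves straight toward $\hat x_q\in\mathcal S_q$, so it stays in $\mathcal S_q\subset\mathcal C$. After a jump it lies in $\mathcal S_{q+1}$, by condition 3 of Definition 1.

Let $W=\|x-\hat x_q\|+R_q$. During flows, either $\|x-\hat x_q\|>\sigma$ or $R_q=0$. In both cases, (4) gives

$$\|\dot x\|=\gamma W,\qquad\dot W=-\gamma W .$$

For $q<K$ the speed is at least $\gamma\sigma$, so the next jump occurs in finite time. In mode $K$ the dynamics are linear and stable. The solution therefore exists for all time and makes exactly $K\le cM/\sqrt\varepsilon$ jumps.

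By the triangle inequality, $W$ does not increase at jumps. Hence

$$W(t)\le e^{-\gamma t}R_{-1}\le(1+\varepsilon)e^{-\gamma t}d(x_0,\bar x).$$

Integrating $\|\dot x\|=\gamma W$ gives the first bound in (9). The polygonal path $x,\hat x_q,\dots,\hat x_K$ lies in $\mathcal C$ and has length $W$, which gives the second. Asymptotic stability follows from (9) and (2). ∎

**Remark 1 (One Polytope).** Let $M=1$, and let the obstacle be a polytope with $Q$ facets. A facet half-space meets a line in a closed half-line, the whole line, or the empty set. Every segment in $\mathcal C$ is therefore covered by two facet half-spaces. By Lemma 4, there is a path of length at most $(1+\varepsilon/2)d(x_0,\bar x)$ with $N=O(\varepsilon^{-1/2})$ links, each in a facet half-space.

For each of the $Q^N$ facet sequences, finding the shortest such path is a second-order cone program with $O(nN)$ variables. Take the best solution and slightly dilate its intermediate vertices about an interior point of the polytope. Their facet inequalities become strict, and we obtain a plan. For fixed $\varepsilon$, this requires polynomially many convex programs of polynomial size in $n$ and $Q$.

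The modes of this plan have exactly the form used in [1]. If (4) is replaced by any subproblem controllers satisfying the hypothesis of [1, Theorem 3], each active half-space remains invariant and each switching ball is reached. Safety, convergence, and the $O(\varepsilon^{-1/2})$ jump bound thus hold under that hypothesis alone. So does stability, since every $x_0\in\mathcal C$ near $\bar x$ shares a facet half-space with $\bar x$, and we may then take $K=0$.

## IV. Backstepping the Hybrid Control Solution

Consider the strict-feedback system

$$\dot x=f(x)+G(x)z_1,\qquad\dot z_i=f_i+G_iz_{i+1}\quad(1\le i\le r),\qquad z_{r+1}=u, \tag{10}$$

where $f_i,G_i$ depend on $(x,z_1,\dots,z_i)$. Assume that all fields are smooth and that $G,G_1,\dots,G_r$ have full row rank everywhere. We use standard backstepping [20]. As in [1], [21], the weights are selected from the state at which a mode is entered.

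### A. Subproblem Controller Design

For a setpoint $\hat x$ and positive gains $\lambda,\beta_1,\dots,\beta_r$, define recursively

$$k_0=-G^\dagger\big(f+\gamma(x-\hat x)\big),\qquad e_i=z_i-k_{i-1},$$

$$k_i=G_i^\dagger\Big(\dot k_{i-1}-f_i-\lambda e_i-\frac{\beta_i}{\beta_{i-1}}G_{i-1}^\top e_{i-1}\Big),\qquad u=k_r. \tag{11}$$

The last term in parentheses is omitted for $i=1$. The derivative $\dot k_{i-1}$ is taken along (10) and is a smooth function of $(x,z_1,\dots,z_i)$.

**Lemma 6.** *Fix an initial state of (10) with $x(0)=y$, and let $\delta\in(0,1)$. The gains in (11) can be chosen so that the solution is complete and bounded, and $x(t)$ converges to $\hat x$, stays within $\delta$ of $[y,\hat x]$, and has length at most $\|y-\hat x\|+2\delta$.*

*Proof.* With $e_{r+1}=0$, the closed loop is

$$\dot x=-\gamma(x-\hat x)+Ge_1,\qquad\dot e_i=-\lambda e_i-\frac{\beta_i}{\beta_{i-1}}G_{i-1}^\top e_{i-1}+G_ie_{i+1}.$$

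For $U=\sum_i\|e_i\|^2/\beta_i$, the cross terms cancel and $\dot U=-2\lambda U$.

Let $\bar G$ be the maximum of $\|G\|$ over points within distance $1$ of $[y,\hat x]$. The error $e_1$ does not depend on $\lambda$ or the $\beta_i$, so we may set

$$\beta_1=1+\|e_1(0)\|^2,\qquad\lambda=\bar G\sqrt{r\beta_1}/\delta .$$

For $i\ge2$, the error $e_i$ involves only the gains $\lambda,\beta_1,\dots,\beta_{i-1}$. Set $\beta_i=1+\|e_i(0)\|^2$ successively. Then $U(0)\le r$, and $\|e_1(t)\|\le\sqrt{r\beta_1}\,e^{-\lambda t}$.

Write $x(t)=\hat x+e^{-\gamma t}(y-\hat x)+\omega(t)$, so that $\dot\omega=-\gamma\omega+Ge_1$ and $\omega(0)=0$. As long as $\|\omega\|\le1$, we have $\|\omega(t)\|\le\int_0^t\|Ge_1\|\le\delta<1$. This bound therefore holds throughout the interval of existence.

The state $x$ and all the errors are bounded. By induction, so is each $z_i=e_i+k_{i-1}$, and the solution is complete. Since $Ge_1\to0$, we have $\omega\to0$. Finally, $\gamma\int_0^\infty\|\omega\|\le\int_0^\infty\|Ge_1\|\le\delta$, so $\int_0^\infty\|\dot\omega\|\le2\delta$. ∎

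### B. Closed-Loop Guarantees

**Theorem 2.** *Consider (10) and pairwise disjoint convex bodies $\mathcal P_1,\dots,\mathcal P_M$. Let $x_0\ne\bar x$ both lie in $\operatorname{int}\mathcal C$, let the initial values of $z_1,\dots,z_r$ be arbitrary, and let $\varepsilon\in(0,1]$. There is a plan for which the strategy (3), (11), with gains selected on entering each mode, gives a complete and bounded solution with at most $cM/\sqrt\varepsilon$ jumps. The state $x(t)$ remains in $\operatorname{int}\mathcal C$, converges to $\bar x$, and has length at most $(1+\varepsilon)d(x_0,\bar x)$.*

*Proof.* Use the second part of Lemma 5 with tolerance $\varepsilon/2$. Then $K\le5\sqrt2AM/\sqrt\varepsilon\le cM/\sqrt\varepsilon$. Decrease $\sigma$ until $\sigma<1$ and $2(K+1)\sigma\le\varepsilon d(x_0,\bar x)/2$. In each mode, apply Lemma 6 with $\delta=\sigma/2$.

Mode $q$ starts within $\sigma$ of $\hat x_{q-1}$. The state then stays within $3\sigma/2$ of $[\hat x_{q-1},\hat x_q]$, so every $h_{q,j}(x)$ is at least $\sigma/2$. Convergence toward $\hat x_q$ triggers the next jump in finite time if $q<K$, and gives $x\to\bar x$ if $q=K$. The length traveled in mode $q$ is at most $\|\hat x_q-\hat x_{q-1}\|+2\sigma$. Summing over the modes proves the length bound. ∎

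## V. Sharpness and Comparison

### A. Lower Bound

The following result applies to any strategy whose modes confine the state to convex safe sets. The dynamics, the CLFs, and the number of affine CBFs per mode are arbitrary.

**Theorem 3.** *For every $n\ge2$, $M\ge1$, and $\varepsilon\in(0,1]$, there are $M$ pairwise disjoint polytopes and points $x_0,\bar x\in\operatorname{int}\mathcal C$ with the following property. Suppose a continuous trajectory starts at $x_0$, converges to $\bar x$, and has length at most $(1+\varepsilon)d(x_0,\bar x)$. If its time axis splits into $K+1$ intervals, on each of which it stays in a convex subset of $\mathcal C$, then*

$$K\ge\frac{M}{16\sqrt\varepsilon}.$$

*Proof.* Start in the plane, with coordinates $(s,y)$. Put $s_j=(2j-1)\sqrt2$, $\bar s=2\sqrt2M$, and $H=20M$. Let $\mathcal B_j$ be the closed unit neighborhood of $\{s_j\}\times[-H,0]$ for odd $j$, and of $\{s_j\}\times[0,H]$ for even $j$. These bodies are disjoint. Set $x_0=(0,0)$ and $\bar x=(\bar s,0)$.

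For $|s-s_j|\le\sqrt2$, define

$$g(s)=(-1)^{j+1}\begin{cases}\sqrt{1-(s-s_j)^2},&s\in I_j:=[s_j-1/\sqrt2,\ s_j+1/\sqrt2],\\ \sqrt2-|s-s_j|,&\text{otherwise}.\end{cases}$$

The graph of this $C^1$ function joins $x_0$ to $\bar x$, avoids every $\operatorname{int}\mathcal B_j$, and has length $d_0=(2+\pi/2)M$.

Apply (8) to these bodies, and choose convex polygons with $\mathcal B_j\subset\mathcal P_j\subset\Phi(\mathcal B_j)$. For small $\rho$, we have $(1+\varepsilon)d(x_0,\bar x)\le(1+2\varepsilon)d_0$. If $n>2$, take the product of each polygon with $[-H,H]^{n-2}$, and append zero coordinates to $x_0$ and $\bar x$.

Given a trajectory as in the statement, replace each of its $K+1$ portions by its chord. The new path lies in $\mathcal C$ and has length at most $(1+2\varepsilon)d_0<H$. All its coordinates are less than $H$ in absolute value, so its planar projection avoids every $\operatorname{int}\mathcal B_j$. Over $I_j$, this projection lies on or above the graph of $g$ for odd $j$, and on or below it for even $j$. Its height starts at $0$, takes $M$ values of alternating sign, and ends at $0$. Hence $K\ge M$.

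Let $y(s)$ be the height at which the projected path first reaches the abscissa $s\in[0,\bar s]$. Each link contributes at most one interval of first passages, so $y$ has at most $K+1$ affine pieces. Complete its graph with vertical segments to a path $\Gamma$ from $(0,0)$ to $(\bar s,0)$. This path is obtained by shortcutting the projection, so it is no longer.

Let $\theta(s)=\arctan g'(s)$. Integration by parts gives

$$\operatorname{length}(\Gamma)\ge\int_\Gamma(\cos\theta\,ds+\sin\theta\,dy)=\int_0^{\bar s}\big(\cos\theta-y\,(\sin\theta)'\big)\,ds .$$

For the graph of $g$, the same formula holds with equality. The derivative $(\sin\theta)'$ equals $(-1)^j$ on $I_j$ and vanishes elsewhere. Subtracting gives

$$2\varepsilon d_0\ge\sum_j\int_{I_j}|y-g|\,ds .$$

The intervals $I_j$ have total length $\sqrt2M$. They split into at most $M+K\le2K$ subintervals on which $y$ is affine. On such a subinterval, of length $l$, the nonnegative function $|y-g|$ has second derivative at least $1$. Expanding about the midpoint shows that its integral is at least $l^3/24$. By convexity of $l\mapsto l^3$,

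$$2\varepsilon(2+\pi/2)M\ge\frac{(\sqrt2M)^3}{24(2K)^2}.$$

Therefore $K^2\ge\dfrac{\sqrt2\,M^2}{96(2+\pi/2)\varepsilon}\ge\dfrac{M^2}{256\,\varepsilon}$. ∎

### B. Comparison with Previous Work

In the setting of [1], Theorem 1 replaces an unbounded length ratio by $1+\varepsilon$, and a facet-dependent jump bound by one that depends only on $\varepsilon$. It also covers any number of disjoint convex obstacles, as [8] does, and adds a near-optimality guarantee of the kind that [11] provides for one ball. The controller of [11] is not subject to Theorem 3, because its modes are not confined to convex safe sets.

These guarantees have costs. The obstacles must be known, whereas [8] uses range measurements. The feedback (3)–(4) is explicit once the plan is chosen, but the initialization is not in closed form, and we claim no efficient algorithm for general $M$. The margin $\sigma$ depends on the plan. The constant $c$ is large, so the theorem describes how the jump count scales and is not a practical estimate of it. The controller does not use $c$, and (9) holds for any plan of length at most $(1+\varepsilon)d(x_0,\bar x)$.

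## VI. Conclusion

For fully actuated systems among $M$ disjoint convex bodies, safe stabilization with length factor $1+\varepsilon$ takes $\Theta(M/\sqrt\varepsilon)$ jumps between convex safe sets in the worst case. The implied constants are independent of the dimension and of the obstacle geometry. Further work could reduce the constant, compute plans efficiently for many obstacles, and treat overlapping obstacles or bounded inputs.
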